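# EXACT REGRET CONSTANTS FOR RISK-AVERSE ONLINE LEARNING UNDER THE MEAN-VARIANCE MEASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a $K$-armed bandit is judged by the mean-variance of its observed rewards, the optimal regret is known to be of order $\log T$ on a fixed model with a unique best arm and of order $T^{2/3}$ in the worst case. We determine the leading constant of the worst-case regret. For rewards in $[0,1]$, every $K\ge2$ and every risk tolerance $\rho>0$, the minimax regret is $(C_K(\rho)+o(1))T^{2/3}$. The constant is the largest value of a Gaussian selection game in which the price of a sample depends on the arm that is eventually selected. A single policy that knows the horizon attains this constant and, on every fixed model, the optimal coefficient of $\log T$. We also prove that $C_K(\rho)\ge1/12$ and $C_2(\rho)<0.31$ for all $\rho$.

***Index Terms*—** Multi-armed bandit, mean-variance, minimax regret, exact constants, Gaussian approximation.

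## 1. INTRODUCTION

### 1.1. Exact Constants in the Classic MAB

In a multi-armed bandit (MAB) problem, a player draws rewards for $T$ rounds from $K$ unknown distributions. For the risk-neutral objective, the optimal coefficient of $\log T$ on a fixed model was found in [1, 2]. The worst-case regret has order $\sqrt T$. Its constant was bracketed for two arms by Vogel [3] and was later characterized through Gaussian limit problems [4, 5].

### 1.2. Exact Constants in Risk-averse MAB

The mean-variance of a distribution $f$ is $\xi(f)=\sigma^2(f)-\rho\mu(f)$. A risk-averse player applies this measure to the empirical distribution of the collected rewards. For this objective, Vakili and Zhao [6, Theorem 1] gave two lower bounds on regret: $c\log T/\Delta^2$ for a mean-variance gap $\Delta>0$, and $cT^{2/3}$ in the worst case. Both constants are unspecified. We replace these bounds by

$$
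(\kappa(\mathcal F)+o(1))\log T\qquad\text{and}\qquad (C_K(\rho)+o(1))\,T^{2/3},
$$

where $\mathcal F$ is the model. Theorem 1 proves that neither constant can be beaten, and Theorem 2 gives one policy that attains both. No gap assumption is made.

The main contribution is the worst-case constant. We characterize it exactly by a variational formula and bound it explicitly in Section 4. We do not obtain a closed form. The lower bounds cover all policies, whether or not they know $T$, while the matching policy uses $T$.

### 1.3. Related Work

Sani, Lazaric and Munos [7] introduced the stochastic problem and a pseudo-regret of the kind used below. Their fixed-length exploration policy ExpExp has pseudo-regret $O(KT^{2/3})$. They asked whether one algorithm can combine this robustness with good performance on easy models. Theorem 2 does so with both constants optimal, and Section 4 shows that ExpExp misses the worst-case constant already for two arms.

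The journal version [8] of [6] contains the $\Omega(T^{2/3})$ bound and, for one-parameter families, a logarithmic lower bound with the same weights as our $\kappa$. Further logarithmic upper bounds appear in [9, 10]. Chang [11] obtains the optimal logarithmic constant for continuous risk measures and bounded densities, for a regret that is additive over time. The form of $\kappa$ for a unique optimal arm is therefore anticipated by these works. None of them identifies the worst-case constant.

Our reduction to a Gaussian problem builds on Le Cam's comparison of experiments [12]. Its closest precedent is due to Adusumilli [13], who solves minimax selection between two arms at a fixed price per sample. Here the prices depend on the final decision. Moreover, a bandit policy need never make such a decision, and it runs far beyond the time scale $T^{2/3}$ of the Gaussian approximation. The test in Section 4 is of the type used in [13]. The first stage of our policy, and the idea of following it by a minimax stage, are adapted from Jin, Xu, Xiao and Gu [14].

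## 2. PRELIMINARIES

Fix $K\ge2$ and $\rho>0$. Let $\mathcal P$ be the set of distributions on $[0,1]$, which is compact under weak convergence. A model is a vector $\mathcal F=(f_1,\dots,f_K)\in\mathcal P^K$. At time $t$, a policy $\pi$ selects an arm $\pi(t)$ using its past observations and receives a fresh draw $X_t$ from $f_{\pi(t)}$. Policies may randomize and may depend on $T$.

### 2.1. Notations and Assumptions

Write $\mu_i,\sigma_i^2,\xi_i$ for the mean, variance and mean-variance of arm $i$, and $\tau_i$ for its number of plays up to $T$. Let $*$ be an arm minimizing $\xi_i$, and put $\Delta_i=\xi_i-\xi_*$ and $\Gamma_{i,j}=\mu_i-\mu_j$. Let $\Delta$ be the smallest positive $\Delta_i$, or $\infty$ if there is none. A model is *tied* if $\xi_1=\dots=\xi_K$.

Define

$$
\psi_f(x)=(x-\mu(f))^2-\rho x-\xi(f),\qquad s(f)^2=\mathbb E_f\psi_f^2,\qquad s_i=s(f_i).
$$

Then $\mathbb E_f\psi_f=0$, $|\psi_f|\le1+\rho$, and

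$$
\xi(g)=\xi(f)+\mathbb E_g\psi_f-(\mu(g)-\mu(f))^2. \tag{1}
$$

Let $\|f-g\|$ be the supremum distance between distribution functions. By (1), $\xi$ is concave and $(3+\rho)$-Lipschitz in this distance. The function $s^2$ is a polynomial in the first four moments, so it is also Lipschitz. Both are weakly continuous. The unique minimizer of $\xi$ is the point mass $\delta_1$.

With $\inf\emptyset=\infty$, let

$$
D(f,x)=\inf\{\mathrm{KL}(f,g):g\in\mathcal P,\ \xi(g)<x\}. \tag{2}
$$

By Pinsker's inequality, $D(f,x)>0$ if $x<\xi(f)$.

If $f\ne\delta_1$, the constraint in (2) may be relaxed to $\xi(g)\le x$. Indeed, $\mathrm{KL}(f,g)<\infty$ forces $g\ne\delta_1$. Then $g$ is not concentrated at the unique minimizer $z=\min\{1,\mu(g)+\rho/2\}$ of $\psi_g$, so $\psi_g(z)<0$. Replacing $g$ by $(1-\epsilon)g+\epsilon\delta_z$ strictly lowers $\xi$ and adds at most $-\log(1-\epsilon)$ to the divergence. In particular, $D(f,\xi(f))=0$ for $f\ne\delta_1$.

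### 2.2. Gaussian Approximation of the Sample Mean-Variance

If $\hat f_n$ is the empirical distribution of $n$ samples, the sample mean-variance is $\xi(\hat f_n)$. Its concentration follows from the inequality [15]

$$
\mathbb P(\|\hat f_n-f\|>\epsilon)\le2e^{-2n\epsilon^2}. \tag{3}
$$

The next lemma converts a block of rewards into one Gaussian observation, and conversely.

**Lemma 1** *Fix $h>0$ and let $b=\lfloor hT^{2/3}\rfloor$.*

*(a) Fix $v_0>0$. For $v\ge v_0$, add independent $\mathcal N(0,v/h)$ noise to $T^{1/3}\xi(\hat f_b)$. The result is within total variation distance $O(T^{-1/3})$ of $\mathcal N(T^{1/3}\xi(f),(s(f)^2+v)/h)$, uniformly in $f$ and $v$.*

*(b) Fix $f$ with $s=s(f)>0$, and let $f^u=(1+T^{-1/3}u\psi_f/s^2)f$. Uniformly for $u$ in a bounded set, $f^u\in\mathcal P$ for large $T$, and*

$$
\xi(f^u)=\xi(f)+T^{-1/3}u+O(T^{-2/3}),\qquad \mu(f^u)=\mu(f)+O(T^{-1/3}).
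$$

*There is a randomized map, not depending on $u$, that turns a $\mathcal N(u,s^2/h)$ variable into a vector whose law is within total variation distance $o(1)$ of $(f^u)^{\otimes b}$, with the same uniformity.*

*Proof.* (a) For $b$ i.i.d. centered variables $U_k$ of variance $s^2>0$, the Wasserstein-1 distance between $\sum_kU_k$ and $\mathcal N(0,bs^2)$ is at most $\mathbb E|U_1|^3/s^2$ [16]. For $U_k=\psi_f(X_k)$, the distance is thus at most $1+\rho$, and it is zero if $s=0$.

Apply (1) with $g=\hat f_b$. The squared term has expectation at most $1/(4b)$. Hence $T^{1/3}(\xi(\hat f_b)-\xi(f))$ is within Wasserstein distance $O(T^{-1/3})$ of $\mathcal N(0,s^2/h)$. Adding the noise gives the claim, because $\mathcal N(x,v/h)$ and $\mathcal N(y,v/h)$ are within total variation distance $|x-y|\sqrt{h/v}$.

(b) The expansions follow from (1). Under $f^{\otimes b}$, the statistic $S=h^{-1}T^{-1/3}\sum_k\psi_f(X_k)$ converges in law to $\mathcal N(0,s^2/h)$. Couple the block with a variable $Z$ of this law so that $S-Z\to0$ in probability. Our map draws the block from its conditional law given $Z$.

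On this probability space, put

$$
L=\prod_{k\le b}\Big(1+\frac{T^{-1/3}u\psi_f(X_k)}{s^2}\Big),\qquad L'=\exp\Big(\frac{uhZ}{s^2}-\frac{u^2h}{2s^2}\Big).
$$

Tilting by $L$ gives the block the law $(f^u)^{\otimes b}$. Tilting by $L'$ gives it the law produced by our map from $\mathcal N(u,s^2/h)$. The distance between these laws is at most $\mathbb E(L'-L)^+$.

Along any bounded sequence $u_T$, Taylor expansion and the law of large numbers give $L/L'\to1$ in probability. Since $\mathbb E(L')^2$ is bounded, $\mathbb E(L'-L)^+\to0$. ∎

### 2.3. A Gaussian Selection Game

The game has known parameters $\boldsymbol\mu\in[0,1]^K$ and $\mathbf s\in[0,\infty)^K$, and an unknown parameter $\theta\in\mathbb R^K$.

A *procedure* fixes a step $h>0$ and a finite bound $N$ on its number of observations. It observes arms adaptively, possibly using randomization. Each observation of arm $i$ is an independent $\mathcal N(\theta_i,s_i^2/h)$ variable. The procedure then stops and selects an arm $J$. If $t_i$ is $h$ times the number of observations of arm $i$, its loss is

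$$
\ell=\theta_J-\min_i\theta_i+\sum_i t_i(\mu_i-\mu_J)^2. \tag{4}
$$

Thus observations of the selected arm are free. The *risk* of the procedure is $\sup_\theta\mathbb E_\theta\ell$. Define

$$
V(\boldsymbol\mu,\mathbf s)=\inf_{\text{procedures}}\ \sup_{\theta\in\mathbb R^K}\mathbb E_\theta\ell,\qquad
C_K(\rho)=\sup_{\mathcal F\text{ tied}}V(\boldsymbol\mu(\mathcal F),\mathbf s(\mathcal F)). \tag{5}
$$

Observing each arm once and selecting the smallest observation has risk at most $Kh\max_{i,j}\Gamma_{i,j}^2+2\sum_is_i/\sqrt h$. Hence $C_K(\rho)<\infty$, and $V=0$ if all means are equal or $\mathbf s=0$.

**Lemma 2** *(a) If $\alpha,\beta>0$, $|\mu_i'-\mu_j'|\le\alpha|\mu_i-\mu_j|$ and $s_i'\le\beta s_i$ for all $i,j$, then $V(\boldsymbol\mu',\mathbf s')\le(\alpha\beta)^{2/3}V(\boldsymbol\mu,\mathbf s)$.*

*(b) $V$ is lower semicontinuous.*

*(c) $V(\boldsymbol\mu,\mathbf s+\epsilon\mathbf 1)\to V(\boldsymbol\mu,\mathbf s)$ as $\epsilon\downarrow0$.*

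*Proof.* (a) Let $c=(\alpha\beta)^{2/3}$ and take a procedure with step $h$ for $(\boldsymbol\mu,\mathbf s)$. In the primed game, use step $ch/\alpha^2$ and divide each observation by $c$. Its variance is then at most $s_i^2/h$. Add noise to reach equality and run the procedure. The loss is at most $c$ times its loss at $\theta/c$.

(b) If $(\boldsymbol\mu^n,\mathbf s^n)\to(\boldsymbol\mu,\mathbf s)$ and $\epsilon>0$, then eventually $|\mu_i-\mu_j|\le(1+\epsilon)|\mu_i^n-\mu_j^n|$ and $s_i\le(1+\epsilon)s_i^n$. Apply (a).

(c) By (a), it suffices to bound $V$ from above when only the zero entries of $\mathbf s$ are raised to $\epsilon$. Take a procedure of risk $v$ for $(\boldsymbol\mu,\mathbf s)$. Its step $h$ can be made arbitrarily small by replacing each observation with an average of several.

Observe each formerly noiseless arm once, and answer every request for that arm with this value. Conditionally, the procedure faces the original game with a perturbed $\theta$. The risk is at most $v+Kh+2K\epsilon/\sqrt h$. Let $\epsilon\to0$ and then $h\to0$. ∎

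## 3. MEAN-VARIANCE OF OBSERVATIONS

With $\bar X=T^{-1}\sum_tX_t$, the regret is

$$
R_\pi(T;\mathcal F)=\mathbb E\sum_{t=1}^T\big[(X_t-\bar X)^2-\rho X_t\big]-T\xi_*.
$$

Let $m_t=\mu_{\pi(t)}$ and $\bar m=T^{-1}\sum_tm_t$. The pseudo-regret is

$$
\Lambda=\sum_i\tau_i\Delta_i+Q,
$$

where

$$
Q=\sum_t(m_t-\bar m)^2=\frac1T\sum_{i<j}\tau_i\tau_j\Gamma_{i,j}^2=\min_a\sum_i\tau_i(\mu_i-a)^2. \tag{6}
$$

**Lemma 3** *For every policy and model,*

$$
|R_\pi(T;\mathcal F)-\mathbb E\Lambda|\le1+\min\big\{\sqrt T,\ \sqrt{2\,\mathbb E[\Lambda]\log_2T}\big\}.
$$

*If all optimal arms have the same mean, the left side is also at most $1+\sqrt{\mathbb E\Lambda/\Delta}$.*

*Proof.* Let $S=\sum_t(X_t-m_t)$, a sum of martingale differences with $\mathbb ES^2\le T/4$. Expanding the square gives

$$
R_\pi(T;\mathcal F)=\mathbb E\Lambda-\mathbb ES^2/T-2\,\mathbb E[\bar mS].
$$

The Cauchy–Schwarz inequality gives $2|\mathbb E[\bar mS]|\le\sqrt T$. If all optimal arms have mean $\mu_*$, then $(\bar m-\mu_*)^2\le\Lambda/(T\Delta)$. Since $\mathbb ES=0$, this gives $2|\mathbb E[\bar mS]|\le\sqrt{\mathbb E\Lambda/\Delta}$.

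For the remaining bound, let $I_k=\{t\le T:2^k\le t<2^{k+1}\}$. Let $S_k$ be the part of $S$ over $I_k$, and let $\nu_k$ be the average of $m_t$ over $I_k$. For $k\ge1$, we have $\mathbb E[\nu_{k-1}S_k]=0$ and $\mathbb ES_k^2\le|I_{k-1}|/2$. Hence

$$
|\mathbb E[\bar mS_k]|\le\Big(\tfrac12|I_{k-1}|\,\mathbb E(\bar m-\nu_{k-1})^2\Big)^{1/2}.
$$

Since $\sum_k|I_k|(\bar m-\nu_k)^2\le Q$, these terms sum to at most $(\frac12\mathbb E[Q]\log_2T)^{1/2}$. Finally, $|\mathbb E[\bar mS_0]|=|\mathbb E[(\bar m-\frac12)S_0]|\le\frac14$. ∎

In particular,

$$
R_\pi(T;\mathcal F)\ge\tfrac12\mathbb E\Lambda-1-\log_2T. \tag{7}
$$

Our worst-case results are therefore unchanged if $T\xi_*$ is replaced by the value of the best known-model policy, the benchmark of [8].

### 3.1. Lower Bounds on Regret

Call $\pi$ *consistent* if $R_\pi(T;\mathcal F)=o(T^a)$ for every $a>0$ and every model with a unique optimal arm. With $1/\infty=0$, define

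$$
\kappa(\mathcal F)=
\begin{cases}
\displaystyle\sum_{i:\Delta_i>0}\frac{\Delta_i+\Gamma_{i,*}^2}{D(f_i,\xi_*)}&\text{if all optimal arms have the same mean},\\[2ex]
\infty&\text{otherwise}.
\end{cases}
$$

**Theorem 1** *Every consistent policy satisfies, on every model,*

$$
\liminf_{T\to\infty}\frac{R_\pi(T;\mathcal F)}{\log T}\ge\kappa(\mathcal F). \tag{8}
$$

*Every policy satisfies*

$$
\liminf_{T\to\infty}\ T^{-2/3}\sup_{\mathcal F\in\mathcal P^K}R_\pi(T;\mathcal F)\ge C_K(\rho). \tag{9}
$$

*Proof of (8).* We use the change of measure of [1, 2]. Fix an arm $i$ and a finite $d>D(f_i,\xi_*)$. Choose $a<1$ and $g$ with $\xi(g)<\xi_*$ and $\mathrm{KL}(f_i,g)<ad$. Let $\mathbb P'$ refer to the model with $g$ in place of $f_i$, in which arm $i$ is uniquely optimal.

Put $n=\lfloor(\log T)/d\rfloor$. Consistency, (7) and Markov's inequality give $\mathbb P'(\tau_i\le n)=o(T^{-a})$. If $L_k$ is the log-likelihood ratio of $f_i$ to $g$ on the first $k$ samples of arm $i$, then

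$$
\mathbb P(\tau_i\le n)\le T^a\,\mathbb P'(\tau_i\le n)+\mathbb P\Big(\max_{k\le n}L_k>a\log T\Big)\to0, \tag{10}
$$

by the strong law of large numbers.

Suppose all optimal arms have the same mean. According to whether suboptimal arms are played more than $\epsilon T$ times or not, (6) gives

$$
\Lambda\ge\min\Big\{\epsilon\Delta T,\ (1-\epsilon)\sum_{i:\Delta_i>0}\tau_i(\Delta_i+\Gamma_{i,*}^2)\Big\}.
$$

Now (10) and the last bound of Lemma 3 give (8).

Suppose instead that optimal arms $i,j$ have different means. Neither is $\delta_1$, so $D(f_i,\xi_*)=D(f_j,\xi_*)=0$. By (10), $\min(\tau_i,\tau_j)/\log T\to\infty$ in probability. Since $Q\ge\frac12\Gamma_{i,j}^2\min(\tau_i,\tau_j)$, (7) gives (8). ∎

*Proof of (9).* We turn $\pi$ into a procedure for the game.

**Step 1: a regular tied model.** Take a tied model with common mean-variance $\xi_0$. We may assume that two of its means differ, since otherwise $V=0$. The equal mixture of two such arms has mean-variance above $\xi_0$. Mixing in a little of the uniform distribution gives a $g$ of full support with $\xi(g)>\xi_0$.

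For small $\eta>0$, concavity and continuity give $0<\alpha_i\le\eta/(\xi(g)-\xi_0)$ such that

$$
\xi((1-\alpha_i)f_i+\alpha_ig)=\xi_0+\eta.
$$

These distributions form a tied model with full supports, which tends to the original model as $\eta\to0$.

By Lemma 2(b), it therefore suffices to prove the lower bound $V(\boldsymbol\mu,\mathbf s)$ for a tied model with all $s_i>0$, at least two distinct means, and a $g$ with $\xi(g)>\xi_0$. In the rest of the proof, $\mu_i,s_i,\Gamma_{i,j}$ refer to this model. Let $\gamma$ be the smallest nonzero $|\Gamma_{i,j}|$.

**Step 2: the procedure.** Fix $h>0$ and an integer $M\ge1$. Put $b=\lfloor hT^{2/3}\rfloor$ and $n=\lceil M^2T^{2/3}\rceil$.

1. Observe each arm once, obtaining $Y_1,\dots,Y_K$. Let $y=\min_iY_i$ and $A=\{i:Y_i\le y+M\}$.
2. Simulate $\pi$ with horizon $T$. Answer plays outside $A$ with draws from $g$. Answer plays of $i\in A$ from a buffer. To refill it, observe arm $i$, subtract $y$, and apply the map of Lemma 1(b) for $f_i$.
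3. Stop the simulation when the arms of $A$ have been played $n$ times in total, or at time $T$. Let $a_i$ be the number of plays of $i\in A$, and put $a_i=0$ outside $A$. Choose $I\in A$ minimizing $c_j=T^{-2/3}\sum_ia_i\Gamma_{i,j}^2$ over $j\in A$.
4. Observe each arm of $A_0=\{j\in A:\mu_j=\mu_I\}$ another $M$ times. Select the arm with the smallest average of these observations.

The simulation uses at most $n/b+K$ observations, a number bounded in $T$. Below, $o(1)$ refers to $T\to\infty$ with $h,M$ fixed and is uniform in $\theta$.

Let

$$
G=\min_{j\in A_0}\theta_j-\min_i\theta_i+c_I.
$$

The observations in item 4 are free. Before them, arm $i$ is observed at most $2+a_i/b$ times. Therefore

$$
\mathbb E_\theta\ell\le\mathbb E_\theta G+2Kh+\frac{2K(1+\rho)}{\sqrt{Mh}}+o(1). \tag{11}
$$

**Step 3: localization.** Let $W=\max_i|Y_i-\theta_i|$. Its law has Gaussian tails and does not depend on $\theta$. Every $j\in A$ satisfies $\theta_j-\min_i\theta_i\le M+2W$, and $c_I\le M^2+1$. Thus

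$$
\mathbb E_\theta[G;\,W>M/2]\le\epsilon_{M,h},
$$

where $\epsilon_{M,h}$ is independent of $\theta$ and $T$ and tends to zero as $M\to\infty$.

Now condition on a value of $Y$ with $W\le M/2$. Then $A$ contains a minimizer of $\theta$, all gaps of $\theta$ within $A$ are at most $2M$, and $u_i=\theta_i-y$ lies in $[-2M,2M]$ for $i\in A$.

Let $\mathcal F'$ have arms $f_i^{u_i}$ for $i\in A$ and $g$ elsewhere. By Lemma 1(b), the stopped simulation is within total variation distance $o(1)$ of a true run on $\mathcal F'$ stopped by the same rule. Since $G$ is a bounded function of the stopped run, its expectations in the two settings differ by $o(1)$.

**Step 4: comparison with the pseudo-regret.** Continue the true run on $\mathcal F'$ to time $T$, and let $r_j=\tau_j-a_j$. Use primes for the parameters of $\mathcal F'$. Keeping only the products $a_ir_j$ in (6) gives

$$
T^{-2/3}\Lambda\ge\sum_j\frac{r_j}{T}\lambda_j,\qquad
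\lambda_j=T^{1/3}\Delta_j'+T^{-2/3}\sum_ia_i(\Gamma_{i,j}')^2. \tag{12}
$$

For $j\in A$, Lemma 1(b) gives $\lambda_j=\theta_j-\min_i\theta_i+c_j+o(1)$. We claim that, on every path and for every $j$ with $r_j>0$,

$$
G\le\Big(1+\frac8{M\gamma^2}\Big)\lambda_j+o(1). \tag{13}
$$

There are three cases.

- If $j\notin A$, then $\Delta_j'$ is bounded away from zero. Thus $\lambda_j\to\infty$, while $G$ is bounded.
- If $j\in A_0$, then $c_j=c_I$, so $G\le\lambda_j+o(1)$.
- If $j\in A\setminus A_0$, then $r_j>0$ implies $\sum_ia_i=n$. Since $\Gamma_{i,j}^2+\Gamma_{i,I}^2\ge\gamma^2/2$, we get $2c_j\ge c_j+c_I\ge M^2\gamma^2/2$. Hence $G\le2M+c_j\le(1+8/(M\gamma^2))c_j$.

This proves (13). The weights $r_j/T$ in (12) sum to at least $1-n/T$. Averaging (13) and using (11), we obtain

$$
V(\boldsymbol\mu,\mathbf s)\le\Big(1+\frac8{M\gamma^2}\Big)T^{-2/3}\sup_{\mathcal F}\mathbb E\Lambda
+2Kh+\frac{2K(1+\rho)}{\sqrt{Mh}}+\epsilon_{M,h}+o(1).
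$$

By Lemma 3, $\mathbb E\Lambda\le R_\pi(T;\mathcal F)+1+\sqrt T$. Take the lower limit in $T$, then let $M\to\infty$, and finally let $h\to0$. ∎

### 3.2. A Risk-Averse Learning Algorithm

The policy MV-GS (Gaussian selection) removes clearly inferior arms and plays the game on the rest. It uses a finite list of near-optimal procedures, chosen in advance as follows. We make no claim about the cost of computing this list.

Fix a tolerance $\eta>0$. For each tied model $\mathcal F^0$, Lemma 2(c) gives an $\epsilon>0$ and a procedure of risk at most $C_K(\rho)+\eta$ for the game $(\boldsymbol\mu^0,\tilde{\mathbf s})$, where $\tilde{\mathbf s}=\mathbf s^0+\epsilon\mathbf 1$. Let $h$ and $N\ge1$ be its parameters. Attach to it the open set of models satisfying

$$
|\mu_k-\mu_k^0|<\frac{\eta}{4Nh},\qquad s_k<s_k^0+\frac\epsilon2\qquad(1\le k\le K). \tag{14}
$$

By compactness, finitely many of these sets cover the tied models. They also cover all models for which $\max_k\xi_k-\min_k\xi_k$ is sufficiently small.

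Set

$$
n_0=\lceil\sqrt{\log T}\rceil,\qquad n_1=\lceil\log^2T\rceil,\qquad n_2=\lceil\sqrt T\rceil,
$$

$$
r(n)=(3+\rho)\sqrt{(\log T)/n},\qquad \beta=\log T+(n_0+2)\log(n_1+1).
$$

Let $[f]$ be the law of $\lfloor n_0X\rfloor/n_0$ for $X\sim f$. To *prune at size $n$* is to discard every remaining arm whose sample mean-variance, computed from its latest $n$ samples, exceeds the smallest one by more than $2r(n)$. Each stage uses fresh samples.

- **Stage 0.** Play each arm $n_0$ times. Let $I$ have the smallest sample mean-variance.
- **Stage 1.** Play arm $I$ $n_1$ times, and let $x$ be its sample mean-variance plus $r(n_1)$. Play each other arm $i$ up to $n_1$ times, discarding it as soon as its first $n$ samples satisfy
$$
n\inf_{g:\,\xi(g)\le x}\mathrm{KL}([\hat f_{i,n}],[g])\ge\beta.
$$
Then prune at size $n_1$.
- **Stage 2.** Play each remaining arm $n_2$ times and prune at size $n_2$. List all survivors as $i_1,\dots,i_K$, with repetitions if necessary. For large $T$, their empirical distributions form a model in one of the sets (14). Take the attached procedure, and let $\hat s_k=s(\hat f_{i_k,n_2})$.
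- **Stage 3.** Run this procedure. When it requests an observation of $k$, play arm $i_k$ $\lfloor hT^{2/3}\rfloor$ times. Report $T^{1/3}$ times the sample mean-variance of this block, plus independent $\mathcal N(0,(\tilde s_k^2-\hat s_k^2)/h)$ noise. When the procedure selects $J$, play $i_J$ until time $T$.

For horizons too short for these stages to be defined, play arbitrarily.

**Theorem 2** *If $\eta=\eta_T$ decreases to zero slowly enough, MV-GS satisfies*

$$
\lim_{T\to\infty}T^{-2/3}\sup_{\mathcal F\in\mathcal P^K}R_{\text{MV-GS}}(T;\mathcal F)=C_K(\rho)
$$

*and, for every $\mathcal F\in\mathcal P^K$,*

$$
\lim_{T\to\infty}\frac{R_{\text{MV-GS}}(T;\mathcal F)}{\log T}=\kappa(\mathcal F).
$$

*Proof.* Generate the samples of Stages 1 and 2 in advance. Let $\mathcal E$ be the event that both of the following hold:

- For every arm, $\|\hat f_{i,n}-f_i\|\le\sqrt{(\log T)/n}$ at $n=n_1$ in Stage 1 and at $n=n_2$ in Stage 2.
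- In Stage 1, $n\,\mathrm{KL}([\hat f_{*,n}],[f_*])<\beta$ for all $n\le n_1$.

On an alphabet of size $k$, the method of types gives $\mathbb P(n\,\mathrm{KL}(\hat p_n,p)\ge\beta)\le(n+1)^ke^{-\beta}$ [17, Ch. 11]. With (3), this yields $\mathbb P(\mathcal E^c)\le1/T+4K/T^2$. Since $\Lambda\le(2+\rho)T$, the event $\mathcal E^c$ contributes $O(1)$ to $\mathbb E\Lambda$.

On $\mathcal E$ we have $x\ge\xi_*$, so arm $*$ is never discarded. Every arm that survives pruning at size $n$ then has $\Delta_i\le4r(n)$.

**Worst-case regret.** Fix $\eta$, and condition on the samples of Stages 0–2, with $\mathcal E$ holding. Put $r=r(n_2)$ and $\theta_k=T^{1/3}\xi_{i_k}$. The estimates below are uniform in $\mathcal F$, because the list of procedures is finite.

By (14), $\tilde s_k^2-\hat s_k^2\ge\epsilon^2/4$. Also, $|\hat s_k^2-s_{i_k}^2|=O(r)$. Lemma 1(a) therefore shows that each report is within total variation distance $O(r)$ of $\mathcal N(\theta_k,\tilde s_k^2/h)$.

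There are at most $N$ reports, and the loss (4), computed with $\boldsymbol\mu^0$, is at most $4rT^{1/3}+Nh$. Since $r^2T^{1/3}=O(T^{-1/6}\log T)$,

$$
\mathbb E\ell\le C_K(\rho)+\eta+O(r^2T^{1/3}+r)=C_K(\rho)+\eta+o(1).
$$

Taking $a=\mu_{i_J}$ in (6) gives

$$
\Lambda\le O(\sqrt T)+4rNhT^{2/3}+T^{2/3}\Big(\theta_J-\min_k\theta_k+\sum_kt_k\Gamma_{i_k,i_J}^2\Big).
$$

The first term covers Stages 0–2, and the second covers the gaps paid while producing reports. By (14), $\Gamma_{i_k,i_J}^2\le(\mu_k^0-\mu_J^0)^2+\eta/(Nh)+4r$. Hence $T^{-2/3}\Lambda\le\ell+\eta+o(1)$.

By Lemma 3, the worst-case regret is at most $(C_K(\rho)+3\eta)T^{2/3}$ for all $T\ge T(\eta)$. Choose an increasing sequence $T_k\ge T(1/k)$ and use $\eta=1/k$ for $T_k\le T<T_{k+1}$. With (9), this proves the first limit.

**Fixed model.** Fix a suboptimal arm $i$ and $0<d<D(f_i,\xi_*)$. There is an $\epsilon'>0$ such that, for all large $T$,

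$$
\|f-f_i\|\le\epsilon',\quad \xi(g)\le\xi_*+\epsilon'\quad\Longrightarrow\quad\mathrm{KL}([f],[g])\ge d. \tag{15}
$$

Otherwise, compactness and the joint weak lower semicontinuity of KL would give a $g$ with $\xi(g)\le\xi_*$ and $\mathrm{KL}(f_i,g)\le d$. This contradicts the relaxed form of (2).

For large $T$, arm $i$ does not survive Stage 1 on $\mathcal E$. By (3), $I$ is suboptimal with probability at most $2Ke^{-cn_0}$, for some $c=c(\mathcal F)>0$.

If $I$ is optimal and $\mathcal E$ holds, then $x\le\xi_*+2r(n_1)$. By (15), arm $i$ is then discarded within $n=\lceil\beta/d\rceil$ samples unless $\|\hat f_{i,n}-f_i\|>\epsilon'$. Therefore

$$
\mathbb E\tau_i\le n_0+\lceil\beta/d\rceil+n_1\big(2Ke^{-cn_0}+2e^{-2(\epsilon')^2\beta/d}\big)+O(1)=(1+o(1))\frac{\log T}{d}.
$$

This estimate does not depend on $\eta$. If all optimal arms have the same mean, (6) gives $\Lambda\le\sum_{i:\Delta_i>0}\tau_i(\Delta_i+\Gamma_{i,*}^2)$. By Lemma 3, the upper limit of the regret divided by $\log T$ is then at most $\kappa(\mathcal F)$.

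In particular, MV-GS is consistent. Thus (8) supplies the lower limit on every model, including those with $\kappa(\mathcal F)=\infty$. ∎

## 4. EXPLICIT BOUNDS ON THE CONSTANT

For two arms, the value of the game lies between two closed-form expressions, whose ratio is $4/3$ when $s_1=s_2$.

**Theorem 3** *For $K=2$ and $\Gamma=|\mu_1-\mu_2|$,*

$$
\frac38\Big(\frac{\Gamma^2(s_1+s_2)^2}{2}\Big)^{1/3}\le V(\boldsymbol\mu,\mathbf s)\le\frac12\big(\Gamma^2(s_1^2+s_2^2)\big)^{1/3}. \tag{16}
$$

*For all $K\ge2$ and $\rho>0$, we have $C_K(\rho)\ge C_2(\rho)$ and*

$$
\frac1{12}\le C_2(\rho)\le\min\Big\{\frac{(1+\rho)^{2/3}}4,\ \frac{(1+1/\rho)^{2/3}}8\Big\}<0.31. \tag{17}
$$

*Proof.* If $\Gamma=0$ or $\mathbf s=0$, all terms of (16) vanish. Otherwise we may rescale by Lemma 2(a).

**Lower bound in (16).** Take $\Gamma=s_1+s_2=1$. Let $\theta=\zeta\delta(-s_1,s_2)$, where $\zeta$ is a uniform random sign and $\delta>0$. It suffices to bound the average loss of a deterministic procedure.

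Its observations can be generated by multiplying successive increments of $B_t=\zeta\delta t+W_t$ by $-s_1/h$ or $s_2/h$, where $W$ is a standard Brownian motion. For $t\le H=Nh$, define

$$
m_t=\mathbb E[\zeta\mid B_{[0,t]}]=\tanh(\delta B_t),\qquad q_t=\mathbb P(J=1\mid B_{[0,t]}),\qquad w_t=\min(q_t,1-q_t).
$$

The innovation $\widetilde W_t=B_t-\delta\int_0^tm_v\,dv$ is a Brownian motion with the same filtration as $B$. We have $dm_t=\delta(1-m_t^2)\,d\widetilde W_t$, and $dq_t=z_t\,d\widetilde W_t$ for some predictable process $z$.

An arm being observed at time $t$ is eventually rejected with conditional probability at least $w_t$. After stopping, $w_t=0$. The expected sampling cost $c$ therefore satisfies $c\ge\mathbb E\int_0^Hw_t\,dt$.

For $w=\min(q,1-q)$, let $\Phi(q)=2w\log(2w)-2w+1$. This function takes values in $[0,1]$ and is $C^2$ on $(0,1)$, with $\Phi''=2/w$. Itô's formula, localized away from $\{0,1\}$, gives $\mathbb E\int_0^Hz_t^2/w_t\,dt\le1$. Here $z_t=0$ once $w_t=0$, and the ratio is then read as zero.

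By the Cauchy–Schwarz inequality, $\mathbb E\int_0^H|z_t|\,dt\le\sqrt c$. The probability of a wrong selection is

$$
\tfrac12-\mathbb E[m_Hq_H]=\tfrac12-\delta\,\mathbb E\int_0^H(1-m_t^2)z_t\,dt\ge\tfrac12-\delta\sqrt c.
$$

The average loss is thus at least $\delta/2-\delta^2\sqrt c+c\ge\delta/2-\delta^4/4$. Take $\delta=2^{-1/3}$.

**Upper bound in (16).** Take $\Gamma=s_1^2+s_2^2=1$ and observe the arms in pairs. The accumulated differences, multiplied by $h$, follow a standard Brownian motion with drift $\delta=\theta_2-\theta_1$ at multiples of $h$. By symmetry, assume $\delta\ge0$. Stop when the process leaves $(-3/7,3/7)$ and select by its sign. The sampling cost is the duration of this test.

Under continuous monitoring, the exit formulas for Brownian motion give the expected loss

$$
\frac73\,\phi(x)+\frac9{49}\,\frac{\tanh x}{x},\qquad \phi(x)=\frac{x}{1+e^{2x}},\quad x=\frac{3\delta}7. \tag{18}
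$$

The tangent bound $e^{2x}\ge e^{1.28}(2x-0.28)$, with $e^{1.28}>1/0.28$, shows that $\phi\le0.14$. For $x\ge0.45$ we have $(\tanh x)/x<0.938$. On $[0,0.45]$, $\phi$ is increasing and below $0.131$. In both ranges, (18) is below $0.499$.

To obtain a finite procedure, take $h=1/k$ and force a decision by sign at time $k$. Along any sequence $\delta_k\to\delta<\infty$, the duration and decision converge almost surely to those of the continuous test. The durations have uniformly geometric tails. Hence the expected loss converges to (18) uniformly for bounded $\delta$.

For large $\delta$, the error probability is at most $e^{-6\delta/7}+e^{-\delta^2/2}$. The duration is at most $h$ plus the last passage time at $3/7$, whose mean is $3/(7\delta)+1/\delta^2$. The risk is therefore below $1/2$ for large $k$.

**Proof of (17).** Duplicate one arm of a tied pair until there are $K$ arms. A procedure for the larger game yields one for the pair by giving all copies the same $\theta$. Thus $C_K\ge C_2$.

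By (16), the bound $1/12$ follows from a tied pair with $\Gamma(s_1+s_2)\ge4/27$. A Bernoulli($p$) arm has $\xi=p(1-p-\rho)$ and $s=|1-2p-\rho|\sqrt{p(1-p)}$. The following tied pairs cover all $\rho$.

| Range | $f_1$ | $f_2$ | $\Gamma(s_1+s_2)$ |
|---|---|---|---|
| $\rho\le\frac13$ | Bernoulli$(\frac16-\frac\rho2)$ | Bernoulli$(\frac56-\frac\rho2)$ | $\ge2\sqrt5/27$ |
| $\frac13\le\rho\le\frac23$ | point mass at $\frac23-\frac2{9\rho}$ | Bernoulli$(\frac23)$ | $\ge3\sqrt2/27$ |
| $\rho\ge\frac23$ | equal masses at $\frac12-\frac2{9\rho}\pm\frac16$ | Bernoulli$(\frac12)$ | $=4/27$ |

For the upper bound, every arm satisfies

$$
s^2\le\mathbb E[(X-\mu)^2(X-\mu-\rho)^2]\le(1+\rho)^2\sigma^2.
$$

Since $\sigma_i^2\le\mu_i(1-\mu_i)$, we have $\Gamma^2(\sigma_1^2+\sigma_2^2)\le\Gamma^2(1-\Gamma^2)/2\le1/8$. For a tied pair we also have

$$
\rho^2\Gamma^2(\sigma_1^2+\sigma_2^2)=(\sigma_1^2-\sigma_2^2)^2(\sigma_1^2+\sigma_2^2)\le\max_i\sigma_i^6\le1/64.
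$$

Substituting these estimates in (16) proves (17). ∎

Theorem 3 also separates MV-GS from the ExpExp policy of [7]. Let $H_\rho$ be the maximum of $\Gamma^2(s_1^2+s_2^2)$ over tied pairs, and label a maximizing pair so that $s_2>0$. Suppose each arm is explored $\lceil tT^{2/3}\rceil$ times, for any fixed $t>0$, before committing to the empirically better one.

Put $v=(s_1^2+s_2^2)/t$ and $u=\frac34\sqrt v$. On the model $(f_1,f_2^u)$, Lemma 3 and the central limit theorem show that the regret divided by $T^{2/3}$ tends to

$$
\Gamma^2t+\tfrac34\sqrt v\;\mathbb P\big(\mathcal N(0,1)>\tfrac34\big)\ge\Gamma^2t+0.169\sqrt v\ge0.57\,H_\rho^{1/3}.
$$

In contrast, MV-GS attains $C_2(\rho)\le0.5\,H_\rho^{1/3}$.
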